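\documentclass[11pt]{scrartcl}
\usepackage{mathtools,amssymb,amsthm,enumerate,fullpage,hyperref}

\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Sharp Lipschitz Rates for Invertible Neural Networks with Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian mixtures with measurement dependent weights are used as latent distributions to stabilize invertible neural networks, usually with one component per posterior mode.
In this paper, we determine what a given number $r$ of components achieves.
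For noise-free inverse problems whose forward map is a fiber bundle of compact manifolds, the Lipschitz constant of the inverse network required for posterior error $\eps$ is either bounded or of exact order $\eps^{-1/q}$.
Here, $q$ is an integer given by a topological formula.
Boundedness holds if and only if $r\geq m+g-1$, where $m$ is the number of modes and $g$ is a Schwarz genus.
If a loop of measurements permutes the modes, one component per mode gives the same rate as a single Gaussian.
For real phase retrieval in $\R^d$, every posterior has two modes, but $d+1$ components are needed.
\end{abstract}

\section{Introduction}
Many inverse problems have several solutions that explain a measurement equally well.
In this case, one would like to sample from the whole posterior, preferably with a single model that serves all measurements.
Invertible neural networks (INNs) \cite{Ard19} are a popular model of this kind, but their reliability depends on moderate Lipschitz constants \cite{Beh21}.
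With a standard normal latent distribution, this conflicts with multimodality.
Lower bounds expressing the conflict were obtained in \cite{Cor20,HN21}, by Gaussian isoperimetry in \cite{Tan20,Sal22,Iss23}, and recently for conditional and for locally Lipschitz generators in \cite{Maz26,Tam26}.

Our starting point is the remedy of Hagemann and Neumayer \cite{HN21}.
Given random vectors with $Y=f(X)$, they look for an invertible map $T=(T_y,T_z)$ and weights $p_i(y)$ such that
\begin{itemize}
\item $T_y$ reproduces the forward map $f$;
\item $T^{-1}(y,Z)$ with $Z\sim\sum_{i=1}^r p_i(y)\mathcal N(\mu_i,\sigma^2I_k)$ follows the posterior for $Y=y$.
\end{itemize}
Their guiding principle is that the latent distribution should have as many modes as the posterior, so that no mass has to be split.
For a single measurement, this is sound.
However, $T^{-1}$ is also continuous in $y$, and each latent component has to follow a mode as the measurement varies.
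This leads to the question studied here: \emph{How does the optimal trade-off between $\Lip(T^{-1})$ and the posterior error depend on $r$ if every posterior has $m$ modes?}

We answer this question for every $r$, up to constant factors, whenever $f$ is a smooth fiber bundle of compact manifolds.
Below an explicit threshold $r_*\geq m$, the smallest error with $\Lip(T^{-1})\leq L$ is of order $L^{-q(r)}$ for an integer $q(r)$.
From $r_*$ on, every accuracy is possible with a fixed $L$.
Both $r_*$ and $q(r)$ depend only on the topology of $f$.
The lower bound allows arbitrary measurable weights and any latent dimension, and the upper bound needs only one padded coupling block.
Note that bounds on $\Lip(T^{-1})$ which treat one target distribution at a time, as in the works above, cannot give any information for $r\geq m$.
Indeed, by Lemma~\ref{lem:mode} each individual posterior can then be approximated arbitrarily well with a uniformly bounded Lipschitz constant.

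The invariant behind our formula is the genus of Schwarz \cite{Sch66}, which has been applied to root finding \cite{Sma87} and to inverse kinematics \cite{Pav19}.
In machine learning, the closest result that we know is due to Xiang and Li \cite{XL20}.
They show that exactly four continuous networks are needed if one of them has to return a correct quaternion for each rotation.
Related obstructions for weighted frames appear in \cite{DLS24}.
These results concern the existence of continuous selections.
In our setting, all modes have to be served at once, a component may be split between modes, and the error is only controlled on average.
To obtain rates, we borrow the use of generic and dual skeleta from the theory of Sobolev mappings \cite{Whi88,HL03}.

\paragraph{Outline}
Section~\ref{sec:Pre} fixes the setting.
In Section~\ref{sec:Ana}, we state the main result and prove the lower bounds.
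The matching networks are constructed in Section~\ref{sec:Con}.
We compute the rates for several inverse problems in Section~\ref{sec:Ex} and close with open questions in Section~\ref{sec:Concl}.

\section{Preliminaries}\label{sec:Pre}
\paragraph{Regular Inverse Problems}
Let $M\subset\R^d$ and $B\subset\R^n$ be compact smooth submanifolds, possibly with boundary, where $B$ is connected and has dimension $N\geq1$.
We assume that $f\colon M\to B$ is a smooth fiber bundle whose fibers $M_y$ have no boundary, and we extend $f$ to a Lipschitz map $\R^d\to\R^n$.
By Ehresmann's theorem, every submersion between such manifolds without boundary is admissible.
The fibers may be finite.
Further, $X$ has a smooth positive density on $M$ and $Y=f(X)$.
By the coarea formula, $P_Y$ has a smooth positive density on $B$, and the posterior $\pi_y\coloneqq P_{(X|Y)}(y,\cdot)$ has a smooth positive density on $M_y$ that depends smoothly on $y$.

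The connected components of $M_y$ are called \emph{modes}.
Their number $m$ is independent of $y$.
Throughout, $c,C>0$ denote constants that depend only on $f$ and $P_X$.
Due to compactness, local triviality and the tubular neighborhood theorem, there are $a,\tau>0$ with the following properties.
\begin{enumerate}[({P}1)]
\item Every mode of $M_y$ has $\pi_y$-mass at least $a$, and different modes of $M_y$ have distance at least $4\tau$.
The nearest point projection $\Pi_y(x)$ onto $M_y$ is smooth in $(y,x)$ on $\{\dist(x,M_y)<2\tau\}$, and hence Lipschitz on $\{\dist(x,M_y)\leq\tau\}$.
\item If $|y-y'|\leq c$, there is a homeomorphism $M_y\to M_{y'}$ that moves points by at most $C|y-y'|$.
\item Balls of radius $h\leq1$ centered in $B$ have $P_Y$-measure between $ch^N$ and $Ch^N$.
\end{enumerate}

\paragraph{Invertible Neural Networks with Mixture Models}
A \emph{model with $r$ components} consists of a homeomorphism $T=(T_y,T_z)\colon\R^d\times\R^{d'}\to\R^n\times\R^k$, means $\mu_1,\ldots,\mu_r\in\R^k$, a number $\sigma\in(0,1]$ and a measurable map $p$ from $B$ to the probability simplex $\Delta_r$.
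Here, $d'\geq0$ is an arbitrary number of padding coordinates, and $\sigma\leq1$ fixes the scale of the latent space.
With $\zeta_y\coloneqq\sum_i p_i(y)\mathcal N(\mu_i,\sigma^2I_k)$, the \emph{error} of the model is the expected Wasserstein distance
\begin{equation}\label{eq:err}
\int_B W_1\bigl(T^{-1}(y,\cdot)_\#\zeta_y,\;\pi_y\otimes\delta_0\bigr)\dx P_Y(y),
\end{equation}
compare \cite{AHS23}.
We denote by $E_r(L)$ the infimum of \eqref{eq:err} over all models with $r$ components and $\Lip(T^{-1})\leq L$.
Our constructions use the \emph{coupling block} of \cite{Ard19,HN21},
\begin{equation}\label{eq:block}
(x_1,x_2)\mapsto(v_1,v_2)=\bigl(x_1\odot\exp(\mathsf s_2(x_2))+\mathsf t_2(x_2),\;x_2\odot\exp(\mathsf s_1(v_1))+\mathsf t_1(v_1)\bigr),
\end{equation}
where we allow arbitrary continuous functions $\mathsf s_j,\mathsf t_j$ as subnetworks.

\paragraph{Schwarz Genus}
A \emph{section} over $U\subset B$ is a continuous map $s\colon U\to M$ with $s(y)\in M_y$.
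By local triviality, the set on which two sections lie in the same mode is open and closed in $U$.
We use this fact repeatedly.
A \emph{transversal} over $U$ consists of $m$ sections that lie in pairwise different modes at every point.
For $A\subset B$, let $\gen(A)$ be the least number of relatively open sets that cover $A$ and each carry a transversal.
This is the genus \cite{Sch66} over $A$ of the bundle whose fiber consists of the $m$-tuples of points in different modes.

Transversals over disjoint open sets can be combined into one.
Moreover, the homotopy lifting property implies
\begin{equation}\label{eq:homotopy}
\gen(A)\leq\gen(A')\quad\text{if the inclusion $A\subset B$ is homotopic to a map into $A'$.}
\end{equation}
We fix a bi-Lipschitz identification of $B$ with a finite simplicial complex \cite{Whi40}, denote its $j$-skeleton by $B^{(j)}$ and set $g_j\coloneqq\gen(B^{(j)})$.
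By \eqref{eq:homotopy} and cellular approximation, $g_j$ does not depend on the triangulation, which we may therefore take as fine as needed.
The open $j$-simplices together carry a transversal, and $B^{(j)}$ without their barycenters deforms into $B^{(j-1)}$.
Hence,
\begin{equation}\label{eq:steps}
g_0=1,\qquad g_{j-1}\leq g_j\leq g_{j-1}+1,\qquad g_N=\gen(B).
\end{equation}

\paragraph{Gaussian Measures and Lipschitz Maps}
Let $\gamma_k=\mathcal N(0,I_k)$ and let $\Phi$ be the distribution function of $\gamma_1$.
The Gaussian isoperimetric inequality \cite{Bor75} states that the $t$-neighborhood of a Borel set $A\subset\R^k$ has measure at least $\Phi(\Phi^{-1}(\gamma_k(A))+t)$.
By Caffarelli's theorem \cite{Caf00}, every probability measure on $\R^k$ with density $\exp(-V)$ and strongly convex $V\colon\R^k\to\R\cup\{\infty\}$ is a Lipschitz image of $\gamma_k$.
Finally, by Kirszbraun's theorem, a Lipschitz map from a subset of $\R^k$ into a closed Euclidean ball extends to $\R^k$ with the same Lipschitz constant and values in the same ball.

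\section{Analyzing the Optimal Posterior Error}\label{sec:Ana}
We define
\[
r_*\coloneqq m-1+\gen(B)\qquad\text{and}\qquad q(r)\coloneqq\min\{j\geq1: m-1+g_j>r\}\quad\text{for }1\leq r<r_*.
\]
Note that $q(r)\in\{1,\ldots,N\}$.
Our main result reads as follows.

\begin{theorem}\label{thm:main}
There exists $L_0$ such that for all $L\geq L_0$ it holds
\[
cL^{-q(r)}\leq E_r(L)\leq CL^{-q(r)}\quad\text{if }r<r_*,\qquad\qquad E_r(L)=0\quad\text{if }r\geq r_*.
\]
This remains true if we only admit models for which $\sigma=1$, $p$ is continuous and $T$ is a single coupling block with $T_y(x,0)=f(x)$.
\end{theorem}

The lower bound is proved in this section and the upper bounds in Section~\ref{sec:Con}.
For $r<r_*$, the theorem says that the error $\eps$ requires, and is reached with, a Lipschitz constant of order $\eps^{-1/q(r)}$.

\begin{corollary}\label{cor:main}
It holds $m\leq r_*\leq m+N$, and $q$ is strictly increasing on $\{m,\ldots,r_*-1\}$.
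If some loop in $B$ permutes the modes nontrivially, then $E_r(L)$ is of order $1/L$ for all $r\leq m$.
If $\gen(B)=N+1$, then $q(r)=\max\{1,r-m+1\}$.
\end{corollary}
\begin{proof}
The bounds on $r_*$ follow from \eqref{eq:steps}.
For $m\leq r<r_*$, we have $m-1+g_{q(r)-1}\leq r$ and thus $m-1+g_{q(r)}\leq r+1$, which gives the monotonicity.
A loop that permutes the modes can be deformed into $B^{(1)}$, so that $g_1=2$ and $q(r)=1$ for $r\leq m$.
Finally, $g_N=N+1$ forces $g_j=j+1$ for all $j$.
\end{proof}

\paragraph{Instability with Too Few Components}
Let $q=q(r)$ and suppose that the error is much smaller than $L^{-q}$.
We are going to find a copy of $B^{(q)}$ on which the active components follow the modes, and on whose $(q-1)$-skeleton none of them is split.
This turns out to contradict the definition of $q$.
For $h\in(0,1]$, $A\subset B$ and $e\colon B\to[0,\infty)$, we write
\[
I_h(e,A)\coloneqq h^{-N}\int_{\{\dist(\cdot,A)\leq h\}}e\dx P_Y .
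\]
The first lemma is an averaging argument in the spirit of \cite{Whi88,HL03}.

\begin{Lemma}\label{lem:generic}
Let $e\geq0$ be integrable, $h\in(0,1]$ and $1\leq q\leq N$.
Then, there is an embedding $\phi\colon B\to B$ homotopic to the identity such that
\[
I_h\bigl(e,\phi(B^{(j)})\bigr)\leq Ch^{-j}\int_Be\dx P_Y\qquad\text{for }j\in\{q-1,q\}.
\]
\end{Lemma}
\begin{proof}
Using a collar, choose a smooth embedding $\iota\colon B\to B\setminus\partial B$ homotopic to the identity.
Near $\iota(B)$, the nearest point projection $\Pi_B$ onto $B$ is a smooth submersion.
Let $t$ be uniformly distributed in a small fixed ball around $0\in\R^n$ and set $\phi_t(y)\coloneqq\Pi_B(\iota(y)+t)$.
These maps are uniformly Lipschitz embeddings homotopic to the identity, and for every $y$ the distribution of $\phi_t(y)$ is bounded by $CP_Y$.

Cover $B^{(j)}$ by at most $Ch^{-j}$ balls of radius $h$ with centers $y_l\in B$.
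If $\dist(y,\phi_t(B^{(j)}))\leq h$, then $|\phi_t(y_l)-y|\leq Ch$ for some $l$.
For fixed $y\in B$, this has probability at most $Ch^{N-j}$ by (P3).
By Fubini's theorem, both estimates hold in expectation over $t$.
Markov's inequality provides one $t$ for which both hold with the constant $3C$.
\end{proof}

The second lemma shows that splitting components inside the top-dimensional cells does not help.
The sets $V_J$ in its proof are a classical device due to Milnor, see \cite{Pal66}.

\begin{Lemma}\label{lem:count}
Let $K=\phi(B^{(q)})$ and $K'=\phi(B^{(q-1)})$ for an embedding $\phi\colon B\to B$ and $1\leq q\leq N$.
Let $w_1,\ldots,w_r\colon K\to[0,1]$ be continuous and $U_i\coloneqq\{w_i>0\}$.
Over each connected component of $U_i$, let a finite, possibly empty family of sections be given, which we call $i$-sections.
Assume that
\begin{enumerate}[(i)]
\item for every $y\in K$, each mode of $M_y$ is met by an $i$-section for some $i$ with $w_i(y)=1$;
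\item every connected component of $U_i$ that intersects $K'$ carries at most one $i$-section.
\end{enumerate}
Then, it holds $\gen(K)\leq r-m+1$.
\end{Lemma}
\begin{proof}
Applying (i) and (ii) at a point of $K'$, we get $r\geq m$.
For $\emptyset\neq J\subset\{1,\ldots,r\}$, consider the open set
\[
V_J\coloneqq\Bigl\{y\in K:\min_{i\in J}w_i(y)>\max_{i\notin J}w_i(y)\Bigr\},\qquad\max\emptyset\coloneqq0.
\]
These sets cover $K$, since $y\in V_J$ for $J=\{i:w_i(y)=1\}$.
If $V_J$ and $V_{J'}$ intersect, then one of $J,J'$ contains the other.
On $V_J$, we have $w_i>0$ for $i\in J$ and $w_i<1$ for $i\notin J$.
By (i), the $i$-sections with $i\in J$ therefore meet all modes over $V_J$.
Each connected component of $V_J$ is open and lies in a single component of $U_i$ for every $i\in J$.
Choosing $m$ of these sections that lie in different modes at one point, we obtain a transversal over the whole component.
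Hence, every $V_J$ carries a transversal, and so does each of the $r-m$ disjoint unions $\bigcup_{|J|=j}V_J$ with $m<j\leq r$.

It remains to find a transversal over $W\coloneqq\bigcup_{|J|\leq m}V_J$.
Let $V_J''$ consist of those $y\in V_J$ at which, for some $i\in J$, at least two $i$-sections are defined, and let $V_J'\coloneqq V_J\setminus V_J''$.
Both sets are open, and $V_J'=\emptyset$ for $|J|<m$.
Thus, $W$ is the union of the open sets
\[
W'\coloneqq\bigcup_{|J|=m}V_J'\qquad\text{and}\qquad W''\coloneqq\bigcup_{|J|\leq m}V_J''.
\]
They are disjoint.
Indeed, $y\in V_J'\cap V_{J'}''$ with $|J'|\leq m=|J|$ would imply $J'\subset J$ and hence $y\in V_J''$.
As above, $W'$ carries a transversal.
By (ii), $W''$ lies in $K\setminus K'$, which is a disjoint union of open $q$-cells and carries a transversal as well.
\end{proof}

Now, we prove the lower bound for a larger class of samplers, which also contains mixture density networks \cite{Bis94} with Lipschitz means and fixed covariances.
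To recover Theorem~\ref{thm:main}, let $G_i(y,\xi)$ be the first $d$ coordinates of $T^{-1}(y,\mu_i+\sigma\xi)$ and note that dropping coordinates does not increase $W_1$.

\begin{theorem}\label{thm:lower}
Let $r<r_*$, $L\geq1$ and $k\in\mathbb N$.
Further, let $G_1,\ldots,G_r\colon B\times\R^k\to\R^d$ be $L$-Lipschitz and let $p\colon B\to\Delta_r$ be measurable.
Then, $\nu_y\coloneqq\sum_ip_i(y)\,G_i(y,\cdot)_\#\gamma_k$ satisfies
\[
\int_BW_1(\nu_y,\pi_y)\dx P_Y(y)\geq cL^{-q(r)}.
\]
\end{theorem}
\begin{proof}
Set $q=q(r)$, $e(y)\coloneqq W_1(\nu_y,\pi_y)$ and $\theta\coloneqq L^q\int_Be\dx P_Y$.
We derive a contradiction if $\theta$ is smaller than a suitable constant.
Let $h\coloneqq c_0/L$, where $c_0\leq1$ is a constant so small that, for $|y-y'|\leq h$, we have $|G_i(y,\xi)-G_i(y',\xi)|\leq\tau/4$ and the homeomorphism in (P2) moves points by at most $\tau/4$.
Take $\phi$ from Lemma~\ref{lem:generic} and define $K,K'$ as in Lemma~\ref{lem:count}.
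Then,
\begin{equation}\label{eq:I}
I_h(e,K)\leq C\theta\qquad\text{and}\qquad I_h(e,K')\leq C\theta/L.
\end{equation}
For bounded measurable $u\geq0$, the local average
\[
\bar u(y)\coloneqq\frac{\int_Bu(y')(h-|y-y'|)_+\dx P_Y(y')}{\int_B(h-|y-y'|)_+\dx P_Y(y')}
\]
is continuous, and (P3) implies $\bar u(y)\leq CI_h(u,A)$ whenever $y\in A$.
With $\beta\coloneqq a/(8r)$, we set $w_i\coloneqq\min\{1,(\bar p_i/\beta-1)_+\}$ on $K$.
Thus, $U_i=\{y\in K:\bar p_i(y)>\beta\}$, and $w_i(y)=1$ if and only if $\bar p_i(y)\geq2\beta$.

\emph{Step 1: Exceptional latent points.}
Let $D_i(y,\xi)\coloneqq\dist(G_i(y,\xi),M_y)$.
As $\pi_y$ is supported on $M_y$, it holds
\begin{equation}\label{eq:De}
\sum_{i=1}^rp_i(y)\int_{\R^k}D_i(y,\xi)\dx\gamma_k(\xi)\leq e(y).
\end{equation}
For $A\subset K$, consider the open set
\[
\Xi_i(A)\coloneqq\{\xi\in\R^k:D_i(y,\xi)>\tau\text{ for some }y\in A\cap U_i\}.
\]
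If $\xi\in\Xi_i(A)$ and $y$ is such a point, then $D_i(y',\xi)>\tau/2$ for $|y'-y|\leq h$.
Consequently,
\[
\beta\tau/2\leq\overline{p_iD_i(\cdot,\xi)}(y)\leq CI_h\bigl(p_iD_i(\cdot,\xi),A\bigr).
\]
Integrating over $\xi\in\Xi_i(A)$ and using \eqref{eq:De} gives $\gamma_k(\Xi_i(A))\leq CI_h(e,A)$.
By \eqref{eq:I}, we conclude
\begin{equation}\label{eq:Xi}
\gamma_k\bigl(\Xi_i(K)\bigr)\leq C\theta\qquad\text{and}\qquad\gamma_k\bigl(\Xi_i(K')\bigr)\leq C\theta/L.
\end{equation}

\emph{Step 2: Choice of the sections.}
Every $\xi\notin\Xi_i(K)$ defines a section $s_i^\xi(y)\coloneqq\Pi_y(G_i(y,\xi))$ over $U_i$.
Fix a connected component of $U_i$.
We call two such points $\xi,\xi'$ equivalent if $s_i^\xi$ and $s_i^{\xi'}$ lie in the same mode at one, and hence at every, point of this component.
There are at most $m$ equivalence classes, and they are Borel sets.
From each class of $\gamma_k$-measure larger than $a/4$, we pick one $\xi$ and declare $s_i^\xi$ to be an $i$-section over this component.

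\emph{Step 3: All modes are met.}
Let $y\in K$, let $Q$ be a mode of $M_y$ and set
\[
A_i\coloneqq\{\xi:\dist(G_i(y,\xi),Q)\leq\tau\}.
\]
For $|y'-y|\leq h$, the closed $\tau/4$-neighborhood of $Q$ contains a mode of $M_{y'}$.
Applying Markov's inequality to an optimal coupling, we see that $\nu_{y'}$ assigns mass at least $a-2e(y')/\tau$ to the closed $3\tau/4$-neighborhood of $Q$.
By the choice of $h$, this implies $\sum_ip_i(y')\gamma_k(A_i)\geq a-2e(y')/\tau$.
Averaging over $y'$ and using \eqref{eq:I}, we get
\[
\sum_{i=1}^r\bar p_i(y)\gamma_k(A_i)\geq a-C\theta.
\]
The indices with $\bar p_i(y)<2\beta$ contribute at most $a/4$, and $\sum_i\bar p_i(y)=1$.
For small $\theta$, there is thus some $i$ with $w_i(y)=1$ and $\gamma_k(A_i\setminus\Xi_i(K))\geq3a/4-C\theta>a/4$.
Since $A_i\setminus\Xi_i(K)$ is the class of those $\xi$ with $s_i^\xi(y)\in Q$, condition (i) of Lemma~\ref{lem:count} holds.

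\emph{Step 4: No splitting over $K'$.}
Here, we use isoperimetry as in \cite{Tan20,Sal22}.
Assume that two $i$-sections are defined at some $y\in K'\cap U_i$.
They lie in different modes.
For one of these modes $Q$, define $A_i$ as in Step 3, so that $a/4\leq\gamma_k(A_i)\leq1-a/4$.
The set of $\xi\notin A_i$ with $\dist(\xi,A_i)\leq\tau/L$ has measure at least
\[
\Phi\bigl(\Phi^{-1}(\gamma_k(A_i))+\tau/L\bigr)-\gamma_k(A_i)\geq c/L.
\]
For these $\xi$, it holds $\tau<\dist(G_i(y,\xi),Q)\leq2\tau$, and (P1) yields $D_i(y,\xi)>\tau$.
Hence, $\gamma_k(\Xi_i(K'))\geq c/L$, which contradicts \eqref{eq:Xi} for small $\theta$.
Thus, condition (ii) holds as well.

Now, \eqref{eq:homotopy} and Lemma~\ref{lem:count} give $g_q\leq\gen(K)\leq r-m+1$, contrary to the definition of $q$.
\end{proof}

\paragraph{Instability of the Forward Pass}
Theorem~\ref{thm:main} only concerns $\Lip(T^{-1})$.
The next result shows that $\Lip(T)$ can in general not be controlled at the same time, however large $r$ is.

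\begin{Proposition}\label{prop:forward}
Let the fibers of $f$ be finite.
If no loop in $B$ permutes the modes, then one bi-Lipschitz map $T$ achieves arbitrarily small errors with $r=m$.
Otherwise, every model with $r$ components and error $\eps\leq1$ satisfies
\[
\Lip(T)\Lip(T^{-1})\geq c\,(r\eps)^{-1/2}.
\]
\end{Proposition}
\begin{proof}
In the first case, there is a smooth transversal $s_1,\ldots,s_m$ over $B$.
Choose Lipschitz maps $G\colon\R^{n+1}\to\R^d$ and $\chi\colon\R^d\to\R$ with $G(y,i)=s_i(y)$ and $\chi(s_i(y))=i$.
Then, $T(x,v,v')\coloneqq(y,z,x-G(y,z))$ with $y=f(x)+v$ and $z=\chi(x)+v'$ is bi-Lipschitz and maps $(s_i(y),0,0)$ to $(y,i,0)$.
For $\mu_i=(i,0)$ and $p_i(y)=\pi_y(\{s_i(y)\})$, the error is at most $C\sigma$.

In the second case, let $\Lambda=\Lip(T)$ and $L=\Lip(T^{-1})$ be finite, and let $e(y)$ be the integrand in \eqref{eq:err}.
For $x\in M_y$, the sampled distribution assigns mass at least $a/2$ to the closed ball of radius $2e(y)/a$ around $(x,0)$.
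With $\varrho\coloneqq2\Lambda e(y)/a$, it follows that $|T_y(x,0)-y|\leq\varrho$ and that some $\mathcal N(\mu_i,\sigma^2I_k)$ assigns mass at least $a/2$ to the ball of radius $\varrho$ around $T_z(x,0)$.
A univariate normal density is at most $1/(2t)$ at distance $t$ from its mean.
Projecting onto a line through $\mu_i$ and $T_z(x,0)$, we obtain
\begin{equation}\label{eq:near}
\min_i|T_z(x,0)-\mu_i|\leq(1+2/a)\varrho\leq C\Lambda e(y).
\end{equation}
Fix a Lipschitz loop $\alpha\colon[0,1]\to B$ with a lift $x(\cdot)$ that is not closed.
After composing it with a suitable $\phi_t$ from the proof of Lemma~\ref{lem:generic}, we have $e(\alpha(0))+\int_0^1e(\alpha(s))\dx s\leq C\eps$.
The curve $z(s)\coloneqq T_z(x(s),0)$ is $C\Lambda$-Lipschitz, and (P1) implies $|z(0)-z(1)|\geq4\tau/L-C\Lambda\eps$.
If the right-hand side is below $2\tau/L$, then $\Lambda L\geq c/\eps$ and we are done.
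Otherwise, project onto the line through $z(0)$ and $z(1)$.
The balls of radius $\tau/(2rL)$ around the $\mu_i$ cover a length of at most $\tau/L$, so that $z$ spends time at least $c/(\Lambda L)$ outside of them.
Integrating \eqref{eq:near} along the lift yields $c/(r\Lambda L^2)\leq C\Lambda\eps$, which is the claim.
\end{proof}

\section{Constructing INNs with Optimal Rates}\label{sec:Con}
In this section, we prove the upper bounds in Theorem~\ref{thm:main}.
First, we assign a point in some mode to each active component.
Then, we spread this point over its mode, and finally we make the resulting generator invertible.

\paragraph{Handing Over Modes}
A \emph{system of size $r$} over $A\subset B$ consists of sections $s_1,\ldots,s_r$ over relatively open, possibly empty sets $U_i\subset A$ that together meet every mode of $M_y$ for all $y\in A$.
The definition of the genus gives a system of size $m\gen(A)$.
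By reusing sections that have become idle, we can do much better.

\begin{Proposition}\label{prop:handover}
Over every nonempty $A\subset B$, there is a system of size $m-1+\gen(A)$.
\end{Proposition}
\begin{proof}
A transversal is a system of size $m$.
By induction, it suffices to treat $A=A_1\cup A_2$ with relatively open sets, a system of size $r\geq m$ over $A_1$ and a transversal $t_1,\ldots,t_m$ over $A_2$, and to construct a system of size $r+1$ over $A$.

Over $O\coloneqq A_1\cap A_2$, we refer to the mode containing $t_b$ as mode $b$.
Let $0\leq b\leq m$ and $j\coloneqq r-m+b$.
A system of size $r+1$ over $O$ is \emph{in stage $b$} if $s_1,\ldots,s_j$ take values only in the modes $1,\ldots,b$, the set $U_{j+1}$ is empty, and $s_{j+2},\ldots,s_{r+1}$ are equal to $t_{b+1},\ldots,t_m$ on all of $O$.
The given system with $U_{r+1}=\emptyset$ is in stage $m$.
We pass from stage $b\geq1$ to stage $b-1$ by four moves, in which $U_i$ always denotes the current domain.
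\begin{enumerate}
\item Set $s_{j+1}\coloneqq t_b$ on $O$.
\item For $i\leq j$, remove from $U_i$ the open and closed part $R_i$ on which $s_i$ lies in mode $b$.
Note that the open sets $R_1,\ldots,R_j$ cover $O$.
\item For $i<j$, extend $s_i$ by $s_j$ to the open set $R_i\cap U_j$, which is disjoint from $U_i$.
\item Replace $U_j$ by the empty set.
No mode is lost, since every point of $U_j$ lies outside $R_j$ and hence in some $R_i$ with $i<j$.
\end{enumerate}
This produces systems $\mathcal S_0,\ldots,\mathcal S_{4m}$ over $O$ such that the $i$-th sections of consecutive systems agree wherever both are defined.
The system $\mathcal S_0$ extends to $A_1$.
The system $\mathcal S_{4m}$ consists of $t_1,\ldots,t_m$ and empty sections, so it extends to $A_2$.
Choose a continuous $\chi\colon A\to[0,4m]$ with $\chi=0$ on $A\setminus A_2$ and $\chi=4m$ on $A\setminus A_1$.
Then, $\mathcal S_l$ is defined on the open set $\{|\chi-l|<1\}$.
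These sets cover $A$, only consecutive ones intersect, and the intersections lie in $O$.
Hence, the restricted systems fit together to a system over $A$.
\end{proof}

\begin{Remark}
The proof applies to any finite covering of a metric space.
In particular, a finite $j$-dimensional free simplicial $\Gamma$-complex can be covered by $|\Gamma|+j$ open sets that meet every orbit at most once.
This is the upper bound asked for in \cite[Conjecture~3.5]{MF21}.
For coverings, it can also be deduced from the connectivity of the complexes $\operatorname{Hom}(K_m,K_r)$ in \cite{BK06}, and we claim no priority for this special case.
The matching lower bound \cite[Theorem~3.4]{MF21} is a counterpart of Lemma~\ref{lem:count} without splitting.
\end{Remark}

\paragraph{Sampling Within a Mode}
For $x\in M$, let $\pi^x$ denote the posterior $\pi_{f(x)}$ conditioned on the mode containing $x$.
Once a point of the mode is known, there is no further obstruction to sampling from it.

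\begin{Lemma}\label{lem:mode}
There are $\ell\in\mathbb N$ and a Lipschitz map $H\colon M\times\R^\ell\to M$ such that $H(x,\cdot)_\#\gamma_\ell=\pi^x$ for all $x\in M$.
\end{Lemma}
\begin{proof}
For finite fibers, take $H(x,\xi)=x$.
Otherwise, let $\varphi$ be the smooth probability density on $\R^d$ that is proportional to $\exp(-1/(\tau^2-|v|^2))$ for $|v|<\tau$ and vanishes elsewhere.
By Caffarelli's theorem, it is the density of $\omega_\#\gamma_d$ for a Lipschitz map $\omega$.
For $y=f(x)$ and independent $\xi_j\sim\gamma_d$, consider the random walk
\[
x_0=x,\qquad x_j=\Pi_y\bigl(x_{j-1}+\omega(\xi_j)\bigr).
\]
By (P1), it stays in the mode $Q$ of $x$, and $x_j$ is Lipschitz in $(x,\xi_1,\ldots,\xi_j)$.
Its transition density arises by integrating a translate of $\varphi$ over the normal discs of $M_y$ in tubular coordinates.
Hence, it is smooth on the compact manifold $\widetilde M$ of all pairs of points in a common mode, and it is positive near the diagonal.
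As the modes are connected with uniformly bounded intrinsic diameter, there is a number $J$ independent of $x$ such that $x_J$ has a positive density $\varrho_0$ on $Q$.
This density is again smooth on $\widetilde M$.

Let $\varrho_1$ be the density of $\pi^x$ and $\varrho_t\coloneqq(1-t)\varrho_0+t\varrho_1$.
Following Moser \cite{Mos65}, let $u$ be the solution of $\Delta u=\varrho_0-\varrho_1$ with mean zero on the closed connected manifold $Q$.
The vector field $v_t\coloneqq\nabla u/\varrho_t$ satisfies $\partial_t\varrho_t+\operatorname{div}(\varrho_tv_t)=0$.
Thus, its time-one flow $\Psi_x$ pushes $\varrho_0$ forward to $\varrho_1$.
By elliptic regularity and smooth dependence on parameters, $(x,x')\mapsto\Psi_x(x')$ is smooth on $\widetilde M$ and therefore Lipschitz.
Now, $H(x,\xi_1,\ldots,\xi_J)\coloneqq\Psi_x(x_J)$ has the desired properties.
\end{proof}

\paragraph{Construction of the Generator}
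Next, we combine the two ingredients, still without invertibility.

\begin{Proposition}\label{prop:generator}
Let $r\leq r_*$, $h\in(0,1)$ and $R\geq1$.
There are a bounded map $G\colon\R^n\times\R^{1+\ell}\to\R^d$, means $\mu_i$ and continuous weights $p$ such that, for $\sigma=1$, the error $\eps_G\coloneqq\int_BW_1(G(y,\cdot)_\#\zeta_y,\pi_y)\dx P_Y(y)$ satisfies
\begin{align*}
\Lip(G)&\leq C/h, & \eps_G&\leq Ch^{q(r)}+C\exp(-R^2/2) &&\text{if }r<r_*,\\
\Lip(G)&\leq C, & \eps_G&\leq C\exp(-R^2/2) &&\text{if }r=r_*.
\end{align*}
\end{Proposition}
\begin{proof}
We take the triangulation so fine that the homeomorphism in (P2) moves points by at most $\tau/2$ whenever $y$ and $y'$ share a simplex.

\emph{Case $m\leq r<r_*$.}
Let $q=q(r)$.
In the barycentric subdivision, write $y=\sum_S\lambda_S(y)b_S$, where $b_S$ is the barycenter of the simplex $S$.
Set
\[
\lambda(y)\coloneqq\sum_{\dim S<q}\lambda_S(y),\qquad B_h\coloneqq\{\lambda\geq h\},\qquad\psi(y)\coloneqq\frac1{\lambda(y)}\sum_{\dim S<q}\lambda_S(y)b_S.
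\]
The map $\psi\colon B_h\to B^{(q-1)}$ is $C/h$-Lipschitz, and $y$ and $\psi(y)$ share a simplex.
On each $N$-simplex of the subdivision, $\lambda$ is the sum of $q\leq N$ of the $N+1$ barycentric coordinates.
Hence,
\begin{equation}\label{eq:tube}
P_Y(B\setminus B_h)\leq Ch^q.
\end{equation}

Since $m-1+g_{q-1}\leq r$, Proposition~\ref{prop:handover} provides a system $(s_i,U_i)_{i=1}^r$ over $B^{(q-1)}$.
Every point has a compact neighborhood on which $m$ of its sections form a transversal.
By compactness, there are thus Lipschitz functions $w_i\colon B^{(q-1)}\to[0,1]$ with $\supp w_i\subset U_i$ such that the sections with $w_i(y)=1$ already meet all modes of $M_y$.
Further, choose Lipschitz maps $\hat s_i\colon\supp w_i\to\R^d$ with $|\hat s_i-s_i|\leq\tau/2$.
None of these choices depends on $h$.
On $F_i\coloneqq\psi^{-1}(\supp w_i)\subset B_h$, we obtain the $C/h$-Lipschitz section
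\[
\tilde s_i(y)\coloneqq\Pi_y\bigl(\hat s_i(\psi(y))\bigr).
\]
By (P1), it lies in the mode that corresponds to the mode of $s_i(\psi(y))$ under (P2).
Therefore, the denominators in
\[
p_i(y)\coloneqq\sum_{Q\text{ mode of }M_y}\pi_y(Q)\,\frac{w_i(\psi(y))1_Q(\tilde s_i(y))}{\sum_jw_j(\psi(y))1_Q(\tilde s_j(y))},\qquad y\in B_h,
\]
are at least one, where terms with $y\notin F_j$ are zero.
These weights are continuous on the closed set $B_h$ and extend to a continuous map $B\to\Delta_r$.
By Lemma~\ref{lem:mode}, it holds
\begin{equation}\label{eq:exact}
\sum_{i=1}^rp_i(y)\,H(\tilde s_i(y),\cdot)_\#\gamma_\ell=\pi_y\qquad\text{for }y\in B_h.
\end{equation}

Now, let $\mu_i\coloneqq(3iR,0)\in\R\times\R^\ell$ and
\[
G(y,z_0,\xi)\coloneqq H(\tilde s_i(y),\xi)\qquad\text{for }y\in F_i,\ |z_0-3iR|\leq R.
\]
The $r$ regions have mutual distance at least one, and the values lie in $M$.
Thus, $G$ is $C/h$-Lipschitz on their union, and we extend it by Kirszbraun's theorem with values in a ball containing $M$.
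The error bound follows from \eqref{eq:tube}, \eqref{eq:exact} and $\gamma_1(\R\setminus[-R,R])\leq2\exp(-R^2/2)$.

\emph{Case $r=r_*$.}
We use the same construction with a system over $B$, with $B_h$ replaced by $B$ and with $\psi$ replaced by the identity.

\emph{Case $r<m$.}
Here, $q(r)=1$ and we use a single standard normal component.
Define $B_h$, $\psi$ and $\tilde s_1,\ldots,\tilde s_m$ as above for $q=1$, starting from a transversal over the vertices.
The sets $\psi^{-1}(v)$ for different vertices $v$ have distance at least $ch$, since $\psi$ is $C/h$-Lipschitz.
On each of them, the sections $\tilde s_b$ and the masses $a_b(y)\geq a$ of their modes are $C$-Lipschitz.
The same holds for the quantiles $\kappa_b\coloneqq\Phi^{-1}(a_1+\ldots+a_b)$ with $0<b<m$.
With $\kappa_0=-\infty$ and $\kappa_m=\infty$, set
\[
G(y,z_0,\xi)\coloneqq H(\tilde s_b(y),\xi)\qquad\text{for }y\in B_h,\ \kappa_{b-1}(y)+h\leq z_0\leq\kappa_b(y)-h.
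\]
The regions belonging to different pairs $(v,b)$ have distance at least $ch$, and $G$ is $C$-Lipschitz on each of them.
Hence, $G$ is $C/h$-Lipschitz, and we extend it as before.
For $y\in B_h$, the same formula without the margins $h$ would sample exactly from $\pi_y$.
The margins have Gaussian measure at most $Ch$, so that \eqref{eq:tube} gives $\eps_G\leq Ch$.
\end{proof}

\paragraph{Padding}
It remains to turn $G$ into an INN.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Since superfluous components can be given weight zero, we may assume $r\leq r_*$.
Take $G$ from Proposition~\ref{prop:generator}.
For $\eta>0$ and padding variables $(v,v')\in\R^n\times\R^{1+\ell}$, define $T(x,v,v')\coloneqq(y,z,z')$ by
\[
y=f(x)+v/\eta,\qquad z=v'/\eta,\qquad z'=\bigl(x-G(y,z)\bigr)/\eta.
\]
This is a block \eqref{eq:block} with $x_1=(v,v')$ and $x_2=x$, and it satisfies $T_y(x,0,0)=f(x)$.
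Its inverse reads
\[
T^{-1}(y,z,z')=\bigl(x,\;\eta(y-f(x)),\;\eta z\bigr)\qquad\text{with }x=G(y,z)+\eta z'.
\]
We use the means $(\mu_i,0)$, the weights $p$ and $\sigma=1$.
As $\eta\to0$, we have $\Lip(T^{-1})\leq\Lip(G)+o(1)$.
Moreover, the error \eqref{eq:err} tends to $\eps_G$, because the latent distributions have uniformly bounded first moments.
For $r<r_*$, we choose $h=2C/L$ with $C$ from Proposition~\ref{prop:generator}.
Letting first $\eta\to0$ and then $R\to\infty$ proves both claims.
\end{proof}

In particular, the accuracy $\eps$ only requires a spacing of order $\sqrt{\log(1/\eps)}$ between the latent means.

\section{Examples}\label{sec:Ex}
The following rates hold for every smooth positive prior density on $M$.

\paragraph{Complex Roots}
Let $M=\{x\in\mathbb C:1\leq|x|\leq2\}$ and $f(x)=x^m$ with $m\geq2$.
The annulus $B$ deforms into a circle, which permutes the $m$ roots.
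Hence, $g_1=g_2=2$.
For all $r\leq m$, the optimal error is of order $1/L$, whereas $m+1$ components allow a bounded Lipschitz constant.

\paragraph{Real Phase Retrieval}
Let $M$ be the unit sphere of $\R^d$, $d\geq2$, and $f(x)=(\langle u_j,x\rangle^2)_{j=1}^n$, where the matrices $u_ju_j^T$ span the symmetric matrices.
Then, $f$ is the double covering of $B\cong\mathbb{RP}^{d-1}$, and each posterior has the two modes $\pm x$.
Given $g$ open sets with sections that cover $B$, a partition of unity yields an odd map from $M$ to $\R^g\setminus\{0\}$.
By the Borsuk--Ulam theorem, $g\geq d$, so that $\gen(B)=d=N+1$.
Corollary~\ref{cor:main} gives
\[
r_*=d+1\qquad\text{and}\qquad E_r(L)\asymp L^{-(r-1)}\quad\text{for }2\leq r\leq d.
\]
For $d=4$, this is the covering of the rotations by unit quaternions.
While four networks find one quaternion \cite{XL20}, five components are necessary and sufficient to sample both.

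\paragraph{Complex Phase Retrieval}
Let $M$ be the unit sphere of $\mathbb C^D$, $D\geq2$, and $f(x)=xx^*$.
This is the Hopf bundle over $B\cong\mathbb{CP}^{D-1}$.
Every posterior is supported on a single circle, i.e., $m=1$.
By \eqref{eq:homotopy} and cellular approximation, $g_j=\gen(\mathbb{CP}^{l})$ with $l=\lfloor j/2\rfloor$.
The $l+1$ standard charts of $\mathbb{CP}^l$ carry sections.
Fewer sets do not suffice, since the Euler class vanishes on every set with a section and its $l$-th power is nonzero.
Hence, $g_j=\lfloor j/2\rfloor+1$ and
\[
r_*=D\qquad\text{and}\qquad E_r(L)\asymp L^{-2r}\quad\text{for }1\leq r<D.
\]
Thus, mixture models can be necessary even if all posteriors have connected support.

\paragraph{Pose of a Cube}
Let $M=\mathrm{SO}(3)$, let $\Gamma$ be the rotation group of the cube and let $f$ be the quotient map onto an embedded copy $B$ of $\mathrm{SO}(3)/\Gamma$.
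Here, $m=24$ and $N=3$.
A cover of $B$ by $g$ open sets with sections yields an equivariant map from $M$ to the $g$-fold join of $\Gamma$, which is a free complex of dimension $g-1$.
Consider a subgroup $\mathbb Z_3\subset\Gamma$.
As $M$ has the mod $3$ cohomology of the $3$-sphere, the Cartan--Leray spectral sequence shows that the nonzero group $H^3(\mathbb Z_3;\mathbb F_3)$ injects into $H^3(M/\mathbb Z_3;\mathbb F_3)$.
This map factors through the cohomology of the quotient of the join, so that $g\geq4$.
Consequently, the optimal error is of order $L^{-1}$ for all $r\leq24$, of order $L^{-2}$ for $r=25$ and of order $L^{-3}$ for $r=26$, and it holds $r_*=27$.

\section{Conclusions}\label{sec:Concl}
We determined the optimal trade-off between the posterior error and $\Lip(T^{-1})$ for INNs with any number of latent components on regular inverse problems.
Counting the modes of the individual posteriors is not enough, since $\gen(B)-1$ spare components are needed to hand the modes over as the measurement varies.
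Each of them improves the rate by at least one power of $L$, and $m+\dim B$ components always suffice.

Several questions remain.
Our upper bounds use padding, and we do not know the rates if it is forbidden.
For forward maps with critical values, Theorem~\ref{thm:lower} still applies over every compact region on which our assumptions hold, but colliding modes may lead to other exponents.
Measurement noise makes the modes overlap, and it would be interesting to know for which range of $L$ the rates persist.
Finally, our results concern expressivity.
Whether gradient based training discovers the handover of Proposition~\ref{prop:handover} is open.

\end{document}
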